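# THE PRICE OF BANDIT FEEDBACK FOR TWO ARMS, AT EVERY HORIZON AND IN THE LEADING CONSTANT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $V^{\mathrm B}(2,T)$ and $V^{\mathrm F}(2,T)$ be the minimax expected regrets with two arms and an oblivious adversary, under bandit feedback and under full information. They are known to agree for $T\le3$ and to differ at $T=4$. We prove that they differ at every $T\ge4$, and that the difference has the same order as the regret itself. With $G$ denoting Catalan's constant,

$$0.4641\ldots=\tfrac12\sqrt{3G-2\ln2-\tfrac12}\ \le\ \liminf_{T\to\infty}\frac{V^{\mathrm B}(2,T)}{\sqrt T}\ \le\ \limsup_{T\to\infty}\frac{V^{\mathrm B}(2,T)}{\sqrt T}\ <\ 0.4995,$$

whereas $V^{\mathrm F}(2,T)/\sqrt T\to0.3989\ldots$. At large horizons, bandit feedback therefore multiplies the regret by a factor between $1.163$ and $1.253$. The lower bound hides a growing gap behind a random common shift of the two arms. The upper bound uses an exponential perturbation that is redrawn whenever it is negative.

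## 1. Introduction

With two arms, the minimax regret has order $\sqrt T$ whether the learner sees both losses [5] or only its own [2]. Rates therefore cannot show whether the missing observation matters. Under full information the value is Cover's [5, 9]:

$$V^{\mathrm F}(2,T)=\tfrac12\,\mathbb E|S_T|\sim\sqrt{T/(2\pi)},\tag{1}$$

where $S_T$ is a sum of $T$ independent uniform signs. Korea Superintelligence Labs [12] computed the bandit value for $T\le4$. They found $V^{\mathrm B}=V^{\mathrm F}$ for $T\le3$, and $V^{\mathrm B}(2,4)=\frac{33}{40}>\frac34=V^{\mathrm F}(2,4)$. Their lower bound at $T=5$ is Cover's value, so their results leave open whether the separation occurs at any other horizon.

**Results.** The separation occurs at every later horizon (Theorem 4.1), so

$$V^{\mathrm B}(2,T)=V^{\mathrm F}(2,T)\quad\text{if and only if}\quad T\le3 .$$

It also persists in the leading constant (Theorem 4.2). Hence there is an absolute $\delta>0$ with $V^{\mathrm B}(2,T)\ge(1+\delta)V^{\mathrm F}(2,T)$ for all $T\ge4$. Theorem 5.2 gives an upper bound on the leading constant that is strictly below $\frac12$ and within $8\%$ of the lower bound. Table 1 compares these results with the earlier bounds known to us.

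| | earlier | here |
|---|---|---|
| horizons with $V^{\mathrm B}>V^{\mathrm F}$ | $T=4$ [12] | every $T\ge4$ |
| $\liminf V^{\mathrm B}/\sqrt T$ | $\ge0.3989$ [5] | $\ge0.4641$ |
| $\limsup V^{\mathrm B}/\sqrt T$ | $\le0.833$ [3, 15] | $<0.4995$ |
| $V^{\mathrm B}(2,5)$ | $[15/16,\ 53/40]$ [12] | $[53/56,\ \sqrt5/2]$ |

TABLE 1. Two arms against an oblivious adversary.

**What is not claimed.** We do not determine the leading constant, nor prove that $V^{\mathrm B}(2,T)/\sqrt T$ converges. The exact value at $T=5$ remains open, and switching costs are not treated. Formula (1) and the equalities for $T\le3$ ([12], Proposition 4.2) are quoted without proof.

## 2. The game

The game is that of [12], with the arms named $\pm1$. Before play begins, the adversary fixes a *loss matrix* $\ell_t(x)\in\{0,1\}$, $1\le t\le T$. In round $t$ the learner plays $X_t$, using its past observations and private randomness, and sees only $\ell_t(X_t)$. Put

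$$r_t(x)=1-2\ell_t(x),\qquad d_t=\ell_t(-1)-\ell_t(+1)=\tfrac12\big(r_t(+1)-r_t(-1)\big),\qquad D_t=\sum_{s\le t}d_s .$$

We call $r_t(x)\in\{\pm1\}$ the reward. Twice the expected regret against arm $\theta$ is

$$\rho_\theta=\mathbb E\sum_{t\le T}(\theta-X_t)d_t ,$$

and the regret against the best fixed arm is

$$R=\tfrac12\max(\rho_{+},\rho_{-})=\tfrac12|D_T|-\tfrac12\,\mathbb E\sum_{t\le T}X_td_t.\tag{2}$$

The value $V^{\mathrm B}(2,T)$ is the infimum over learners of the maximum of $R$ over loss matrices. If arm $x$ is played with probability $p_x>0$ for both $x$, then

$$\mathbb E\,\frac{X_t\,r_t(X_t)}{2p_{X_t}}=d_t.\tag{3}$$

We write $z^+=\max(z,0)$ and $z^-=\max(-z,0)$.

*Remark* 2.1. Losses in $[0,1]$ give the same value. Indeed, the learner can round each observed loss to a random bit with the same mean and pass it to a learner for the binary game.

## 3. Certificates

This section collects the inequalities behind the theorems. The first three subsections serve the adversary and the last serves the learner.

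3.1. **Three rounds with a head start.**

**Lemma 3.1.** *Let $k\in\{1,2\}$. For every learner of horizon $3$ there is a loss matrix on which*

$$\sum_{t=1}^3\Pr(X_t=-1)\,d_t+(k+D_3)^-\ \ge\ \frac{3-k}{7}.\tag{4}$$

*Proof.* Let $a$ be the maximum of the left side over all matrices. Write $\mathsf P,\mathsf M,\mathsf O$ for the rounds with $(\ell(+1),\ell(-1))=(0,1),(1,0),(1,1)$. They have $d=1,-1,0$ respectively. Let $q(\omega)$ be the probability of playing $-1$ after the sequence of rounds $\omega$, and let $q_0=\Pr(X_1=-1)$. The matrices $\mathsf{POO}$, $\mathsf{OPO}$, $\mathsf{OMP}$ and $\mathsf{MMM}$ give

$$q_0\le a,\qquad q(\mathsf O)\le a,\qquad q(\mathsf{OM})-q(\mathsf O)\le a,\qquad 3-k-q_0-q(\mathsf M)-q(\mathsf{MM})\le a .$$

A learner that opens with arm $+1$ sees the same loss under $\mathsf M$ as under $\mathsf O$. Running it with the same randomness in both cases gives $q(\mathsf M)\le q(\mathsf O)+q_0$ and $q(\mathsf{MM})\le q(\mathsf{OM})+q_0$. Therefore

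$$3-k\le a+3q_0+q(\mathsf O)+q(\mathsf{OM})\le7a.\qquad\square$$

3.2. **A block with a random common shift.** Fix $\varepsilon\in(0,\frac12)$ and an integer $b\ge1$. For $|\mu|<\frac12$, a *block with gap $\mu$* consists of $b$ rounds generated as follows. Draw a shift $a$ from the density

$$\varphi(a)=\varepsilon^{-1}\cos^2\frac{\pi a}{2\varepsilon}\quad\text{on }[-\varepsilon,\varepsilon],\qquad\text{which has}\quad\int\frac{\varphi'^2}{\varphi}=\frac{\pi^2}{\varepsilon^2}.$$

Given $a$, all rewards in the block are independent signs, and those of arm $x$ have mean $a+x\mu$.

A *rule* $A$ is a deterministic learner for one block: its $i$th action $x_i$ is a function of the observed rewards $y_1,\dots,y_{i-1}$. There are finitely many rules. Let $P^A_\mu$ be the law of $y=(y_1,\dots,y_b)$. Define the mean action and the Fisher information at $\mu=0$ by

$$m_A=\mathbb E_{P^A_0}\Big[\frac1b\sum_ix_i\Big],\qquad I_A=\sum_y\frac{\big(\partial_\mu P^A_\mu(y)|_{\mu=0}\big)^2}{P^A_0(y)} .$$

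The next lemma says that the learner gains information only to the extent that it plays both arms.

**Lemma 3.2.** *For every $\eta>0$ there are $\varepsilon$ and $b$ such that $I_A\le b(1-m_A^2+\eta)$ for every rule $A$.*

*Proof.* Write $m=m_A$ and $\zeta_i=y_i/(1+ay_i)$. Given $a$, the probability of $y$ is $p=\prod_i\frac12\big(1+y_i(a+x_i\mu)\big)$. At $\mu=0$ we have $\partial_\mu p=p\sum_ix_i\zeta_i$ and $\partial_ap=p\sum_i\zeta_i$. Since $\int\partial_a(\varphi p)\,da=0$,

$$\partial_\mu P^A_\mu(y)\big|_{\mu=0}=\int\varphi\,p\,\Xi\,da,\qquad\text{where}\quad \Xi=\sum_i(x_i-m)\zeta_i-m\frac{\varphi'(a)}{\varphi(a)} .$$

Thus $I_A=\mathbb E\big[\mathbb E[\Xi\mid y]^2\big]\le\mathbb E\,\Xi^2$, with expectations taken at $\mu=0$.

Given $a$ and $y_1,\dots,y_{i-1}$, the variable $\zeta_i$ has mean $0$ and second moment $1/(1-a^2)$. So the $b+1$ terms of $\Xi$ are orthogonal. As $\sum_i\mathbb E(x_i-m)^2=b(1-m^2)$, we obtain

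$$I_A\le\frac{b(1-m^2)}{1-\varepsilon^2}+\frac{\pi^2}{\varepsilon^2}.$$

Take $\varepsilon$ small and then $b$ large. □

3.3. **A potential for the adversary.** Define

$$\psi(v)=v\tanh v+2(1-\operatorname{sech}v).$$

This function is even and maps $[0,\infty)$ increasingly onto itself. Define $U$ and $f$ on $[0,\infty)$ by

$$U(\psi(v))=\operatorname{sech}v,\qquad f(h)=g(U(h)),\qquad\text{where}\quad g(u)=\frac{u^2}{1+u}.$$

**Lemma 3.3.** *The function $f$ is positive, decreasing and continuously differentiable, and*

$$\int_0^\infty f(h)\,dh=3G-2\ln2-\tfrac12 .\tag{5}$$

*For all real $v,m$ and all $h\ge0$,*

$$\frac{2(1-m\tanh v)}{U(h)^2}\ \ge\ 1+\frac{f'(h)}{f(h)}\big(\psi(v)-h\big)+\frac{f(h)}{U(h)^4}(1+\operatorname{sech}v)(1-m^2).\tag{6}$$

*Proof.* Write $u=\operatorname{sech}v$. Then $\psi'(v)=(1+2u)\tanh v+vu^2$, so

$$U'(\psi(v))=-\frac1{2+\cosh v+v/\sinh v},$$

which extends continuously to $v=0$. For $v>0$ the denominator has derivative $\cosh v\,(\sinh v\cosh v-v)/\sinh^2v>0$. Hence $U$ is decreasing, convex and $C^1$. Since $g'(u)=1-(1+u)^{-2}>0$, the stated properties of $f$ follow.

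For (5), substitute $h=\psi(v)$ and use $u^4/(1+u)=u^3-u^2+u-u/(1+u)$:

$$\int_0^\infty f=\int_0^1\frac{u(1+2u)}{1+u}\,du+\int_0^\infty v\Big(u^3-u^2+u-\frac u{1+u}\Big)dv .$$

The first integral is $\ln2$. For the second we use the standard values $\int_0^\infty vu\,dv=2G$ and $\int_0^\infty vu^2\,dv=\ln2$. The identity $u''=u-2u^3$ gives $\int_0^\infty vu^3\,dv=G-\frac12$. The identity $u/(1+u)=\frac12\operatorname{sech}^2(v/2)$ gives $\int_0^\infty vu/(1+u)\,dv=2\ln2$. Combining these proves (5).

For (6), put $\bar u=U(h)$. As $\tanh^2v=(1-u)(1+u)$, the arithmetic–geometric mean inequality gives

$$2m\tanh v\le(1+\bar u)(1-u)+\frac{(1+u)m^2}{1+\bar u}.$$

Consequently

$$2(1-m\tanh v)\ge\Big[2-(1+\bar u)(1-u)-\frac{1+u}{1+\bar u}\Big]+\frac{(1+u)(1-m^2)}{1+\bar u}.$$

The bracket equals $\bar u^2+(1+\bar u)g'(\bar u)(u-\bar u)$. By convexity of $U$, we have $u-\bar u\ge U'(h)(\psi(v)-h)$. Now divide by $\bar u^2$ and use $f(h)=\bar u^2/(1+\bar u)$. □

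3.4. **A potential for the learner.** Fix $c\in(0,1]$. A *state* is a pair $(z,n)$, where $z$ is real and $n$ is the number of rounds left. Its *budget* against arm $\theta$ is

$$B_\theta(z,n)=c\sqrt{z^2+n}-\theta z .$$

**Lemma 3.4.** *Let $n\ge1$ and $|z|\le c\sqrt{z^2+n}$. The learner can play one round and compute a new $z'$ so that, whatever the losses of that round,*

$$\mathbb E\big[(\theta-X)d+B_\theta(z',n-1)\big]\le B_\theta(z,n)\qquad(\theta=\pm1).$$

*If $c<1$, then $|z'-z|$ is bounded by a constant depending only on $c$.*

*Proof.* Put $\Phi=\sqrt{z^2+n}$ and $m=z/\Phi$, so that $\Phi^2=n/(1-m^2)$. Play $X$ with mean $cm$, and set

$$y=X\,r(X),\qquad s=\frac1{1+cmX},\qquad \beta=\sqrt{s^2+\frac{n-1}{1-m^2}},\qquad z'=m\beta+sy .$$

We have $(\beta+msy)^2-z'^2=(1-m^2)(\beta^2-s^2)=n-1$ and $\beta\ge s$. Hence $\sqrt{z'^2+n-1}=\beta+msy$, and

$$B_\theta(z',n-1)=(c-\theta m)\beta+(cm-\theta)sy .$$

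By (3), $\mathbb E[sy]=d$. Also $\mathbb Es^2=1/(1-c^2m^2)\le1/(1-m^2)$, so Jensen's inequality gives $\mathbb E\beta\le\Phi$. The claimed inequality follows because $c-\theta m\ge0$ and $(c-\theta m)\Phi=B_\theta(z,n)$.

If $c<1$, then $s$ and $\beta^2-\Phi^2=s^2-1/(1-m^2)$ are bounded in terms of $c$. Since $\Phi\ge1$, so is $z'-z=m(\beta-\Phi)+sy$. □

**Corollary 3.5.** *If $\alpha_+,\alpha_->0$ and $\alpha_+\alpha_-\ge n$, some learner of horizon $n$ has $\rho_+\le\alpha_+$ and $\rho_-\le\alpha_-$ on every loss matrix.*

*Proof.* We may assume $\alpha_+\alpha_-=n\ge1$. Iterate Lemma 3.4 with $c=1$, starting from $z=(\alpha_--\alpha_+)/2$. The initial budgets are $\alpha_\pm$ and the final budgets are nonnegative. □

## 4. The lower bounds

**Theorem 4.1** (Bandit feedback costs at every $T\ge4$)**.** *For every $T\ge4$,*

$$V^{\mathrm B}(2,T)-V^{\mathrm F}(2,T)\ \ge\ \tfrac1{28}\Pr(|S_{T-3}|=1)+\tfrac1{56}\Pr(|S_{T-3}|=2)\ >\ 0 .$$

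*Proof.* Fix a learner. If all $T$ rounds are drawn independently and uniformly from $\{\mathsf P,\mathsf M\}$, then its mean regret is $V^{\mathrm F}(2,T)$ by (1) and (2). We modify the last three rounds.

Condition on the losses of the first $T-3$ rounds, and suppose that $k=D_{T-3}\in\{1,2\}$. The learner's remaining play is that of a randomised learner of horizon $3$. The part of (2) that depends on the last three rounds is

$$\tfrac12|D_T|-\tfrac12\sum_{t>T-3}\mathbb E[X_t]\,d_t=\frac k2+\Big[\sum_{t>T-3}\Pr(X_t=-1)\,d_t+D_T^-\Big].$$

Under the uniform continuation, the bracket has mean $\mathbb E(k+S_3)^-=(3-k)/8$. Replacing that continuation by the matrix of Lemma 3.1 raises it by at least $(3-k)/56$. The cases $k=-1,-2$ are symmetric.

The replacement depends on the learner's strategy and on earlier losses, but not on the learner's random choices. We therefore have a distribution over loss matrices whose mean regret exceeds $V^{\mathrm F}(2,T)$ by at least the stated amount. The first probability is positive for even $T\ge4$, and the second for odd $T\ge5$. □

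At $T=5$, Theorem 4.1 and Corollary 3.5 give $\frac{53}{56}\le V^{\mathrm B}(2,5)\le\frac{\sqrt5}2$. The gap in Theorem 4.1 tends to zero, so a gap of order $\sqrt T$ needs a different adversary.

**Theorem 4.2** (Bandit feedback costs a constant factor)**.**

$$\liminf_{T\to\infty}\frac{V^{\mathrm B}(2,T)}{\sqrt T}\ \ge\ \tfrac12\sqrt{3G-2\ln2-\tfrac12}.$$

*Proof.* Fix $H,\eta>0$, and take $\varepsilon,b$ from Lemma 3.2. Error terms refer to $T\to\infty$ with these parameters fixed. They are uniform in the learner and in the block index.

*The adversary.* Put

$$\Lambda=\int_0^Hf,\qquad N=\lfloor T/b\rfloor,\qquad\kappa=\Lambda/N .$$

Define $0=h_0<\dots<h_N=H$ by $\int_0^{h_j}f=j\kappa$, and set

$$f_j=f(h_j),\qquad\mu_j=\frac{\sqrt{\kappa/b}}{U(h_j)^2}=O(\sqrt\kappa).$$

Draw a uniform sign $\theta$. Given $\theta$, generate independent blocks $j=0,\dots,N-1$, where block $j$ has gap $\theta\mu_j$. Any leftover rounds have zero losses.

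It suffices to bound the mean regret of a deterministic learner against this distribution. Since $|D_T|\ge\theta D_T$, that regret is at least $\frac12\sum_jQ_j$, where

$$Q_j=\mathbb E\sum_{t\in\text{block }j}(\theta-X_t)d_t .$$

*One block.* Let $\mathcal F_j$ be the learner's history before block $j$. It determines the rule $A_j$ used in that block. Write $m_j=m_{A_j}$ and $I_j=I_{A_j}$. Define $v_j$ by $\mathbb E[\theta\mid\mathcal F_j]=\tanh v_j$, and put $u_j=\operatorname{sech}v_j$ and $\Psi_j=\mathbb E\psi(v_j)$.

Given $\theta$, the shift and the past, each $d_t$ in the block has mean $\theta\mu_j$. Given $\theta$ and $\mathcal F_j$, the average action in the block has mean $m_j+O(\mu_j)$. Therefore

$$Q_j=b\mu_j\big(\mathbb E[1-m_j\tanh v_j]+O(\sqrt\kappa)\big).\tag{7}$$

Write $P_\pm=P^{A_j}_{\pm\mu_j}$. There are finitely many rules, and each $P^A_\mu(y)$ is a polynomial in $\mu$ that is positive at $0$. Taylor expansion therefore gives, uniformly,

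$$\mathrm{KL}(P_\pm\|P_\mp)=2I_j\mu_j^2+O(\mu_j^3),\qquad\sum_y\sqrt{P_+(y)P_-(y)}=1-\tfrac12I_j\mu_j^2+O(\mu_j^3).$$

By Bayes' rule, $v_{j+1}=v_j+\frac12\ln(P_+(y)/P_-(y))$. Moreover, $u_j$ is twice the geometric mean of the two posterior probabilities. Thus

$$\begin{aligned}
\mathbb E[v_{j+1}\tanh v_{j+1}\mid\mathcal F_j]-v_j\tanh v_j&=\mathbb E[\theta(v_{j+1}-v_j)\mid\mathcal F_j]=I_j\mu_j^2+O(\mu_j^3),\\
\mathbb E[u_{j+1}\mid\mathcal F_j]&=u_j\sum_y\sqrt{P_+(y)P_-(y)} .
\end{aligned}$$

It follows that $\Psi_{j+1}-\Psi_j=\mu_j^2\,\mathbb E[(1+u_j)I_j]+O(\kappa^{3/2})$. In particular this difference is $O(\kappa)$, and Lemma 3.2 gives

$$\Psi_{j+1}-\Psi_j\le\frac{\kappa}{U(h_j)^4}\Big(\mathbb E\big[(1+u_j)(1-m_j^2)\big]+2\eta\Big)+O(\kappa^{3/2}).\tag{8}$$

*Summation.* Put $e_j=\Psi_j-h_j$. Apply (6) with $(v,m,h)=(v_j,m_j,h_j)$, multiply by $\kappa$ and take expectations. Using (7), (8) and $f_j\le\frac12$, we obtain

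$$2\sqrt{\kappa/b}\;Q_j\ \ge\ \kappa+\kappa\frac{f'(h_j)}{f_j}e_j+f_j(\Psi_{j+1}-\Psi_j)-\frac{\eta\kappa}{U(H)^4}-O(\kappa^{3/2}).$$

Since $f$ is positive and $C^1$ on $[0,H]$,

$$f_j(h_{j+1}-h_j)=\kappa+o(\kappa),\qquad f_{j+1}-f_j=\kappa\frac{f'(h_j)}{f_j}+o(\kappa).$$

Also $e_0=0$ and $e_{j+1}-e_j=O(\kappa)$, so $e_j=O(1)$. Hence

$$2\sqrt{\kappa/b}\;Q_j\ \ge\ 2\kappa+f_{j+1}e_{j+1}-f_je_j-\frac{\eta\kappa}{U(H)^4}-o(\kappa).$$

Sum over $j$, and use $e_N\ge-H$ and $\kappa/b\sim\Lambda/T$. The result is

$$\liminf_{T\to\infty}\frac{V^{\mathrm B}(2,T)}{\sqrt T}\ \ge\ \frac{2\Lambda-Hf(H)-\eta\Lambda\,U(H)^{-4}}{4\sqrt\Lambda}.$$

Let $\eta\to0$ and then $H\to\infty$. Because $f$ is decreasing and integrable, $Hf(H)\to0$. Equation (5) completes the proof. □

**Corollary 4.3.** $\displaystyle\inf_{T\ge4}V^{\mathrm B}(2,T)/V^{\mathrm F}(2,T)>1$.

*Proof.* Every ratio exceeds $1$ by Theorem 4.1. Their lower limit exceeds $1.163$ by Theorem 4.2 and (1). □

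## 5. The upper bound

Corollary 3.5 provides pairs of guarantees whose product is $n$. We first construct one lopsided pair whose product is $(0.84+o(1))n$. We then carry this gain back to the symmetric starting position.

**Proposition 5.1** (A lopsided learner)**.** *There are learners of horizon $n$ such that, uniformly over loss matrices,*

$$\rho_-\le\tfrac1{20}\sqrt n+o(\sqrt n),\qquad\rho_+\le\tfrac{84}5\sqrt n+o(\sqrt n).$$

*Proof.* Fix the loss matrix. All error terms below are uniform in it.

*The learner.* Put $\gamma=4/(25\sqrt n)$ and $w=\frac54\sqrt n$. Let $\xi_1,\dots,\xi_n$ be signs with $\Pr(\xi_t=1)=\frac15$. Let $E_0,\dots,E_n$ be exponential variables of rate $\gamma$. All these variables are independent. Define

$$\hat d_t=\begin{cases}\frac52\,r_t(+1)&\text{if }\xi_t=+1,\\[2pt]-\frac58\,r_t(-1)&\text{if }\xi_t=-1.\end{cases}$$

The $\hat d_t$ are independent, with $\mathbb E\hat d_t=d_t$, $\mathbb E\hat d_t^{\,2}=\frac{25}{16}$ and $|\hat d_t|<3$. Set $Z_0=-E_0$, and for all $1\le t\le n$ set

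$$Z_t=\begin{cases}Z_{t-1}+\hat d_t&\text{if this is nonnegative},\\-E_t&\text{otherwise},\end{cases}$$

$$Y_t=\sum_{s\le t}\mathbf 1\{Z_{s-1}\ge0\}\,\hat d_s,\qquad L_t=\sum_{s\le t}\mathbf 1\{-3\le Z_{s-1}<0\}\,\hat d_s .$$

Let $\tau$ be the first $t$ at which $Z_t\ge w$, or $L_t\le-n^{2/5}$, or $t=n$.

In rounds $t\le\tau$, the learner plays $\xi_t$ if $Z_{t-1}\ge-3$ and plays $-1$ otherwise. In the first case it observes $\hat d_t$. In the second, $Z_t=-E_t$ whatever $\hat d_t$ is. So it can compute $Z_t$, $L_t$ and $\tau$ from bandit feedback.

After $\tau$ it uses the learner of Corollary 3.5, with the following guarantees.

- On $\mathcal S=\{Z_\tau\ge w\}$, take $(\alpha_-,\alpha_+)=(\frac12\sqrt n,\,2\sqrt n)$.
- On $\mathcal A=\{L_\tau\le-n^{2/5}\}\setminus\mathcal S$, take $(\alpha_-,\alpha_+)=(n^{2/5},\,n^{3/5})$.

Outside these two events no rounds remain.

*The law of $Z_t$.* We claim that $Z_t$ has a density bounded by $\gamma$, and that

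$$\Pr(Z_t<y)\le e^{\gamma y}\prod_{s\le t}\mathbb Ee^{-\gamma\hat d_s}\qquad\text{for all real }y.$$

Both statements hold at $t=0$. By independence, they pass from $Z_{t-1}$ to $Z_{t-1}+\hat d_t$, with one more factor in the product. Redrawing leaves the law on $[0,\infty)$ unchanged. For $y<0$ it gives $\Pr(Z_t<y)=e^{\gamma y}\Pr(Z_{t-1}+\hat d_t<0)$. So it preserves both statements, and the claim follows by induction.

We have $\ln\mathbb Ee^{-\gamma\hat d_s}\le-\gamma d_s+\frac{25}{32}\gamma^2+O(\gamma^3)$ and $\frac{25}{32}\gamma n=\frac18\sqrt n$. Therefore

$$\Pr(Z_t<w)\le\exp\Big(\gamma\big(w-D_t+\tfrac18\sqrt n+O(1)\big)\Big).\tag{9}$$

*Regret against arm $-1$.* Let

$$\lambda(z,s)=(z+s)^+-z^+-s\,\mathbf 1\{z\ge0\}.$$

This function is nonnegative, and $\int\lambda(z,s)\,dz=s^2/2$. By construction,

$$Z_t^+=Y_t+\sum_{s\le t}\lambda(Z_{s-1},\hat d_s).$$

By the density bound, the sum up to $t=n$ has mean at most $\frac{25}{32}\gamma n=\frac18\sqrt n$. Hence

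$$Y_\tau\le w+3,\qquad\mathbb EY_\tau\ge w\Pr(\mathcal S)-\tfrac18\sqrt n.\tag{10}$$

Let $W=\sum_{t\le\tau}(1+X_t)d_t$. The event $\{t\le\tau,\ Z_{t-1}\ge-3\}$ is independent of $\xi_t$, so $\mathbb EW=\frac25\mathbb E[Y_\tau+L_\tau]$. Since $L_\tau\ge-n^{2/5}-3$, it follows from (10) that

$$\mathbb EW\ge\tfrac12\sqrt n\,\Pr(\mathcal S)-\tfrac1{20}\sqrt n-o(\sqrt n).\tag{11}$$

The first guarantee follows, because $\rho_-\le-\mathbb EW+\frac12\sqrt n\Pr(\mathcal S)+n^{2/5}$.

*Regret against arm $+1$.* We have $\sum_{t\le\tau}(1-X_t)d_t=2D_\tau-W$. With (11), this gives

$$\rho_+\le\mathbb E\big[2D_\tau+n^{3/5}\mathbf 1_{\mathcal A}\big]+\big(\tfrac32+\tfrac1{20}\big)\sqrt n+o(\sqrt n).\tag{12}$$

For $y>0$, let $t$ be the first time with $D_t>y$. If there is no such time, then $\Pr(D_\tau>y)=0$. Otherwise $t$ is deterministic, because the adversary is oblivious. The event $D_\tau>y$ forces $\tau\ge t$, and hence $Z_{t-1}<w$. Since $D_{t-1}>y-1$, inequality (9) yields

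$$\Pr(D_\tau>y)\le\exp\Big(\gamma\big(w-y+\tfrac18\sqrt n+O(1)\big)\Big).$$

Integrating the minimum of this bound and $1$, we obtain

$$\mathbb ED_\tau^+\le w+\tfrac18\sqrt n+\gamma^{-1}+O(1)=\tfrac{61}8\sqrt n+O(1).\tag{13}$$

It remains to absorb the term $n^{3/5}\mathbf 1_{\mathcal A}$. Put

$$J_t=\sum_{s\le t}\mathbf 1\{Z_{s-1}<0\}\,d_s,\qquad p=1-e^{-3\gamma}<\frac1{2\sqrt n}.$$

Let $\mathcal G_t$ be generated by $\xi_1,\dots,\xi_t$ and $E_0,\dots,E_{t-1}$. It determines whether $Z_t<0$, and on that event $\Pr(Z_t\ge-3\mid\mathcal G_t)=p$. Thus $L_t-pJ_t$ and $Y_t-(D_t-J_t)$ are $\mathcal G_t$-martingales. Their variances at time $n$ are $O(\sqrt n)$ and $O(n)$ respectively. By Doob's inequality, outside an event of probability $O(n^{-3/10})$,

$$\max_t|L_t-pJ_t|\le\tfrac12n^{2/5},\qquad\max_t|Y_t-D_t+J_t|\le n^{4/5}.$$

Suppose these bounds hold and $\mathcal A$ occurs. Then $J_\tau\le-n^{9/10}$, and by (10),

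$$D_\tau\le-n^{9/10}+w+3+n^{4/5}\le-n^{3/5}$$

for large $n$. Consequently $\mathbb E[2D_\tau+n^{3/5}\mathbf 1_{\mathcal A}]\le2\,\mathbb ED_\tau^+ +O(n^{3/10})$. Now (12) and (13) give the second guarantee, since $\frac{61}4+\frac32+\frac1{20}=\frac{84}5$. □

**Theorem 5.2** (The leading constant is below one half)**.**

$$\limsup_{T\to\infty}\frac{V^{\mathrm B}(2,T)}{\sqrt T}\ \le\ \frac{337}{10\sqrt{4553}}\ <\ 0.4995 .$$

*Proof.* Put $z_0=\frac{67}8$ and $c=337/(5\sqrt{4553})<1$. These satisfy

$$c\sqrt{1+z_0^2}-z_0=\tfrac1{20},\qquad c\sqrt{1+z_0^2}+z_0=\tfrac{84}5.\tag{14}$$

Start at the state $(0,T)$, where both budgets equal $c\sqrt T$. Apply Lemma 3.4 until the state $(z,n)$ first satisfies $|z|\ge z_0\sqrt n$. This happens at $n=0$ at the latest. At every earlier state, $|z|/\sqrt{z^2+n}<z_0/\sqrt{1+z_0^2}<c$, so the lemma applies.

The steps of $z$ are bounded, so $|z|=z_0\sqrt n+O(1)$ at the stopping state. By (14), the two budgets there are $\frac1{20}\sqrt n+O(1)$ and $\frac{84}5\sqrt n+O(1)$. Play the remaining $n$ rounds with the learner of Proposition 5.1, using fresh randomness. Name the arms so that the smaller guarantee goes to the arm with the smaller budget.

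Conditionally on the history so far, the remaining losses form a fixed matrix. Their contribution to $\rho_\theta$ is therefore at most $B_\theta(z,n)+o(\sqrt T)$, uniformly in $n\le T$. Summing Lemma 3.4 up to the stopping state gives $\rho_\theta\le c\sqrt T+o(\sqrt T)$ for both $\theta$. By (2), $R\le\frac c2\sqrt T+o(\sqrt T)$. □

## 6. Related work

The closest work is [12], which supplies the question and the first separating horizon. For lower bounds with two arms, Kobzar and Kohn [11] obtain the constant $0.286$ for the symmetric Bernoulli bandit with independent arms. This is below the constant that the adversarial bandit inherits from (1), and we know of no earlier asymptotic lower bound above Cover's.

For upper bounds, Lattimore and Szepesvári [14] prove $\sqrt{2KT}$ with $K$ arms. At $K=2$, the bound $\sqrt{KT\ln K/2}$ of Russo and Van Roy [15] is smaller. It passes to adversarial losses by the minimax argument of [3], and gives the entry $0.833$ in Table 1.

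Several ingredients of our proofs have earlier sources.

- Noise shared by all arms appears in the lower bounds of [4, 6, 7]. Zierahn et al. [16] choose the law of a common shift through its Fisher information, for best-arm identification.
- The integration by parts and the cosine-squared density in Lemma 3.2 are those of the van Trees inequality [8].
- Measuring learning by a potential of the posterior follows [14, 15], where it is used for upper bounds.
- The potential $\sqrt{z^2+n}$ is, up to normalisation, the two-arm conjugate of the $\frac12$-Tsallis regulariser underlying [1]. Centring the loss estimates is as in [17].
- Exponential perturbations and the use of their memorylessness go back to Kalai and Vempala [10]. The identity for $Z_t^+$ is a discrete Tanaka formula. Unequal guarantees against different arms are studied by Lattimore [13].

## 7. Verification

The proofs use no computer search and have not been formalised. The decimals follow from $G=0.915965\ldots$ and $\ln2=0.693147\ldots$, which give $3G-2\ln2-\frac12=0.86160\ldots$, and from $c^2=113569/113825$. As a consistency check, Theorem 4.1 gives a gap of at least $\frac1{28}$ at $T=4$, where the exact gap is $\frac3{40}$ [12].

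## 8. Open questions

Does $V^{\mathrm B}(2,T)/\sqrt T$ converge, and to what? We do not expect either of our constants to be sharp. Lemma 3.2 and the estimator (3) suggest a limiting game in which a learner with mean action $m$ observes the loss difference with precision $1-m^2$. We have not proved convergence to that game. It is also open whether the infimum in Corollary 4.3 is attained, and if so at which horizon.
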